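\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\sS}{\mathsf S}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scalarp}[2]{\langle #1,#2\rangle}

\title{Sharp Bounds on the Oscillations of Stochastic Proximal Subgradient Descent for Semialgebraic Problems}
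\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bounded runs of the stochastic proximal subgradient descent when the objective functions are locally Lipschitz, the constraint is convex, and all of them are semialgebraic, or more generally definable in a polynomially bounded o-minimal structure. The time needed to travel between two accumulation points is known to go to infinity. We find its exact worst-case order. Let the steps $\gamma_n$ be nonsummable and decrease to zero. Without noise, the objective never rises by more than $C\gamma_n$ after iteration $n$, and a trip between two given accumulation points started at iteration $n$ takes a time at least $c/\gamma_n$. The iterates converge under the Robbins--Monro condition $\sum\gamma_n^2<\infty$, which cannot be weakened. With sub-Gaussian noise, if $\gamma_n\geq n^{-2}$ and $\gamma_n\log n$ decreases to zero, the two bounds hold almost surely for large $n$ with $\gamma_n\log n$ in place of $\gamma_n$, and the iterates converge if $\sum\gamma_n^2\log n<\infty$. The logarithm cannot be removed, even for bounded martingale noise. The proofs use $C^{1,1}$ functions whose gradients are tangent to a Lipschitz stratification.
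\end{abstract}

\section{Introduction}

Consider two locally Lipschitz functions $f,g:\bbR^d\to\bbR$ and a nonempty closed convex set $\cX$. To minimize $F=f+g$ on $\cX$, the stochastic proximal subgradient descent (SPGD) iterates
\begin{equation}\label{eq:spgd}
x_{n+1}\in\prox^{\gamma_n}_{g,\cX}(x_n-\gamma_nv_n+\gamma_n\eta_{n+1}),\qquad v_n\in\partial f(x_n).
\end{equation}
Here $\partial$ is the Clarke subdifferential, $(\gamma_n)$ are the steps, $(\eta_n)$ is the noise, and $\prox^\gamma_{g,\cX}(x)$ is the set of minimizers of $g+\norm{\cdot-x}^2/(2\gamma)$ on $\cX$. Time is measured by $\tau_n=\sum_{i<n}\gamma_i$.

Under standard assumptions, the accumulation points of $(x_n)$ belong to the critical set $\cZ=\{x\in\cX:0\in\partial f(x)+\partial g(x)+\cN_\cX(x)\}$, where $\cN_\cX$ is the normal cone \cite{ddkl,mmm}. There can be more than one of them \cite{rz}. Bolte, Pauwels and R\'ios-Zertuche \cite{bprz} for the subgradient method, and then Schechtman \cite{sch} for the SPGD, showed that the motion between them is slow. The oscillations compensate, and the time needed to go from one accumulation point to another tends to infinity \cite[Th.~6 and~8]{sch}. The picture proposed in \cite{sch} is that of a fast oscillation around a center that moves with a vanishing speed.

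This leaves two questions. How large are the oscillations, and how fast can their center move? The comparison with a differential inclusion \cite{bhs}, on which \cite{sch} rests, applies to bounded time windows and gives no rate.

For semialgebraic functions, the strongest convergence result we know of is due to Lai and Song \cite{ls}. In the deterministic case with $g=0$ and $\cX=\bbR^d$, they use Lipschitz stratifications to bound the diameter of a run by expressions involving $\sum\gamma_n^{1+\beta}$, where $\beta>0$ depends on $f$. They deduce convergence of the iterates for steps of order $1/n$. Chzhen and Schechtman \cite{cs} recover this conclusion in their study of convergence rates. Qualitative stability results for small constant steps are in \cite{jl}, and the smooth stochastic case is studied in \cite{tad}. For convex problems, on the other hand, the squared distance to a minimizer is a Lyapunov function up to errors $\gamma_n^2$, so that $\sum\gamma_n^2<\infty$ is enough \cite{ais}.

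In this work we answer both questions, up to constant factors, for bounded runs on problems definable in a polynomially bounded structure. For the usual step sequences, the answers are expressed with $\delta_n\simeq\gamma_n$ if there is no noise, and with $\delta_n\simeq\gamma_n\log n$ if the noise is sub-Gaussian. First, after a large iteration $n$ the objective never rises by more than $C\delta_n$, however long one waits. Second, a trip between accumulation points $x$ and $y$ asymptotically requires $\sum\gamma_i\delta_i\geq c\norm{x-y}^2$. In particular, the iterates converge if $\sum\gamma_n\delta_n<\infty$. Without noise, this is the same condition as in the convex case. Third, semialgebraic examples attain these bounds. One of them shows that $\sum\gamma_n^2<\infty$ does not imply convergence when there is a bounded martingale noise.

Unlike \cite{ls}, we do not follow the iterates from one stratum to another. We construct functions with a Lipschitz gradient that is tangent to all the strata at once. They replace the squared distance of the convex case, and each iteration costs only a second order error. Lipschitz vector fields tangent to a stratification, and their use to bound logarithmic derivatives, go back to Mostowski \cite{mos} and Parusi\'nski \cite{par88,par94}. What we add is that such fields can be chosen to be gradients.\\

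\noindent\textbf{Paper organisation.} Section~\ref{sec:prelim} collects the geometric results that we use. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\Lip$ for the Lipschitz constant and $Q(z,\rho)=\{x:\norm{x-z}_\infty\leq\rho\}$. The letters $c,C$ denote positive constants whose values may change. An interval $I=[m,n]$ of indices consists of integers, and $\sum_I$ stands for $\sum_{i=m}^{n-1}$.

\subsection{Definable sets and functions}
We fix a polynomially bounded o-minimal structure on the real field, and \emph{definable} refers to it. The main examples are the semialgebraic sets and the globally subanalytic sets. We use the basic properties of such structures, with parameters \cite{vdm}: definable choice, generic smoothness, and the fact that functions of one variable in a definable family are $C^1$ and monotone outside a bounded number of points. Polynomial boundedness implies that a definable function on $(0,\varepsilon)$ either vanishes near $0$ or is equivalent to $at^r$ as $t\to0$, with $a\neq0$ and $r\in\bbR$ \cite{mil}.

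\subsection{Lipschitz stratifications}
A stratification of a compact set $\sS\subset\bbR^N$ is a sequ of closed sets $\sS^0\subset\dots\subset\sS^N=\sS$ such that $\sS^0$ is finite and each $\sS^j\setminus\sS^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. For a point $q$ of this manifold, $P_q$ is the orthogonal projection on the tangent space at $q$. We set $P_q=0$ on $\sS^0$, and $P_q^\perp=\mathrm{Id}-P_q$. A vector field $\xi$ is \emph{tangent} on $A\subset\sS$ if $P_q^\perp\xi(q)=0$ for all $q\in A$.

\begin{theorem}[\cite{hy,mos,par88,kp}]\label{th:strat}
Let $(\sS_p)$ be a definable family of compact subsets of $\bbR^N$, each having an isolated point. There are a definable family of stratifications $(\sS_p^j)$ and a constant $C$ such that, for every $p$, the set $\sS_p^0$ has at most $C$ points and the following holds for $j\geq1$.
\begin{enumerate}[a)]
\item For $q,q'\in\sS_p^j\setminus\sS_p^{j-1}$, we have $\norm{P_q-P_{q'}}\leq C\norm{q-q'}/\dist(q,\sS_p^{j-1})$.
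\item Every $L$-Lipschitz tangent field on $\sS_p^{j-1}$ extends to a $CL$-Lipschitz tangent field on $\sS_p^j$.
\item The set $\sS_p^j\setminus\sS_p^{j-1}$ is the union of at most $C$ pieces, such that two points $q,q'$ of a piece are joined in this piece by an arc of length at most $C\norm{q-q'}$.
\end{enumerate}
\end{theorem}

Halupczok and Yin \cite{hy} prove that a definable family of closed sets has stratifications that satisfy Mostowski's conditions with constants independent of $p$. For a single set, see \cite{par94,nv}. Item a) is one of these conditions when $q'$ is close to $q$, and is trivial otherwise. Item b) is their classical consequence \cite{mos,par88}, with a constant that depends only on $N$ and on the constants in these conditions. The isolated point only serves to make $\sS_p^0$ nonempty, so that no bound on the size of the field is needed in b). Item c) is the quasiconvex decomposition with parameters of Kurdyka and Parusi\'nski \cite{kp}.

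\subsection{Whitney extension}
The next statement is Whitney's theorem for the jet $(0,\nu)$, after a change of scale.

\begin{theorem}[{\cite[Ch.~VI, Th.~4]{stein}}]\label{th:whitney}
Let $A\subset\bbR^N$ and $L,\omega>0$. Let $\nu:A\to\bbR^N$ be $L$-Lipschitz, with $\norm{\nu}\leq\omega$ and $|\scalarp{\nu(q)}{q'-q}|\leq L\norm{q-q'}^2$ for all $q,q'\in A$. There is $U\in C^1(\bbR^N)$ such that $\nabla U=\nu$ on $A$ and, with $C=C(N)$,
\begin{equation}\label{eq:whitney}
|U|\leq C\omega^2/L,\qquad\norm{\nabla U}\leq C\omega,\qquad\Lip(\nabla U)\leq CL.
\end{equation}
\end{theorem}

\section{Main results}\label{sec:main}

As in \cite{sch}, the optimality condition of the proximal step turns Eq.~\eqref{eq:spgd} into
\begin{equation}\label{eq:iter}
x_{n+1}=x_n-\gamma_nu_n+\gamma_n\eta_{n+1},\qquad u_n\in\partial f(x_n)+\partial g(x_{n+1})+\cN_\cX(x_{n+1}).
\end{equation}

\begin{assumption}\label{hyp:model}\leavevmode
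\begin{enumerate}[i)]
\item The set $\cX$ is closed and convex, $f$ and $g$ are locally Lipschitz, and all three are definable in a polynomially bounded o-minimal structure.
\item The steps $(\gamma_n)_{n\geq1}$ are deterministic and positive, and $x_1\in\cX$.
\item The sequences $(x_n)$ and $(\eta_n)$ are adapted to a filtration $(\cF_n)$, and $(x_n)$ is almost surely bounded.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{hyp:noise}
One of the following two cases holds.
\begin{itemize}
\item[(D)] For all $n$, $\eta_n=0$. We then set $\delta_n=\sup_{i\geq n}\gamma_i$.
\item[(S)] There is $\sigma>0$ such that $\mathbb E[e^{\scalarp{w}{\eta_{n+1}}}\mid\cF_n]\leq e^{\sigma^2\norm{w}^2/2}$ for all $n$ and all $w\in\bbR^d$. We then set $\delta_n=n^{-2}+\sup_{i\geq n}\gamma_i\log i$.
\end{itemize}
\end{assumption}

Fix a closed ball $\cK$. The next three results hold almost surely on the event that all the iterates lie in $\cK$. Their constants depend on $f,g,\cX,\cK$ and $\sigma$, but not on the steps or on the run. The index from which an estimate holds may be random.

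\begin{theorem}[Amplitude of the oscillations]\label{th:amp}
Let Assumptions~\ref{hyp:model} and~\ref{hyp:noise} hold. There is $C$ such that, for all large $m$ and all $n\geq m$,
\[
F(x_n)\leq F(x_m)+C\delta_m.
\]
In case (D), this holds for every $m\geq1$.
\end{theorem}

The steps need not vanish here. For instance, the noiseless method with a constant step $\gamma$ is a descent method up to a total error $C\gamma$, over an infinite horizon.

\begin{theorem}[Speed of their center]\label{th:speed}
Let Assumptions~\ref{hyp:model} and~\ref{hyp:noise} hold, with $\delta_n\to0$ and $\sum\gamma_n=\infty$. Then $F(x_n)$ has a limit $F^*$. There are $C$ and $\theta\in(0,1/2]$ such that, for all large $m$ and all $n\geq m$,
\begin{equation}\label{eq:speed}
\norm{x_n-x_m}^2+\sum_{i=m}^{n-1}\gamma_i|F(x_i)-F^*|\leq C\sum_{i=m}^{n-1}\gamma_i\delta_i+C\big(|F(x_m)-F^*|+\delta_m\big)^{2\theta}.
\end{equation}
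\end{theorem}

The exponent $\theta$ depends on the problem, but it only appears in a term that tends to zero independently of $n$. It is therefore absent from the following consequences.

\begin{corollary}\label{cor}
Let the assumptions of Th.~\ref{th:speed} hold.
\begin{enumerate}[i)]
\item If $m_k\to\infty$, $m_k\leq n_k$, $x_{m_k}\to x$ and $x_{n_k}\to y$, then
\[
\liminf_{k\to\infty}\ \delta_{m_k}(\tau_{n_k}-\tau_{m_k})\ \geq\ \liminf_{k\to\infty}\sum_{i=m_k}^{n_k-1}\gamma_i\delta_i\ \geq\ \norm{x-y}^2/C.
\]
\item If $\sum\gamma_n\delta_n<\infty$, then $(x_n)$ converges to a point of $\cZ$.
\item If $\gamma_n=\gamma_1/\sqrt n$, then $|F(x_n)-F^*|$ is $O(n^{-1/2})$ in case (D) and $O(n^{-1/2}\log n)$ in case (S).
\end{enumerate}
\end{corollary}

Item i) is the quantitative form of \cite[Th.~6]{sch}. The condition in ii) reads $\sum\gamma_n^2<\infty$ in case (D) if $\gamma_n$ is nonincreasing. It reads $\sum\gamma_n^2\log n<\infty$ in case (S) if $\gamma_n\log n$ is eventually nonincreasing.

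We now turn to optimality. Call a run \emph{extremal} if it has the following two properties. First, there are $x\neq y$ and $m_k,n_k$ as in Cor.~\ref{cor}-i) for which $\sum_{i=m_k}^{n_k-1}\gamma_i\delta_i$ stays bounded. Second, there is $c>0$ such that $\sup_{n\geq m}F(x_n)\geq F(x_m)+c\delta_m$ for infinitely many $m$. An extremal run does not converge.

\begin{proposition}\label{pr:det}
There is a locally Lipschitz semialgebraic $f:\bbR^3\to\bbR$ with the following property. For every nonincreasing sequence $\gamma_n\to0$ with $\sum\gamma_n^2=\infty$, the method with $g=0$, $\cX=\bbR^3$ and $\eta_n=0$ has a bounded run that is extremal for case (D).
\end{proposition}

\begin{proposition}\label{pr:sto}
There is a locally Lipschitz semialgebraic $f:\bbR^3\to\bbR$ with the following property. Let $g=0$, $\cX=[-1,1]^3$ and $\gamma_n=n^{-1/2}(\log n)^{-\beta}$, where $0\leq\beta\leq1$. There are a starting index, a starting point and a uniformly bounded martingale difference noise such that, with probability at least $1/2$, the run is extremal for case (S).
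\end{proposition}

Thus, for the steps $n^{-1/2}(\log n)^{-\beta}$ with $\beta\geq0$, convergence on all semialgebraic problems holds exactly for $\beta>1/2$ without noise, and exactly for $\beta>1$ with sub-Gaussian noise. The noise in Prop.~\ref{pr:sto} depends on the past of the run, as is allowed in \cite{sch}. We do not know whether the logarithm in Cor.~\ref{cor}-ii) is needed for an i.i.d.\ noise.

\section{Proofs}\label{sec:proof}

We compose $f$ and $g$ with the projection on a ball that contains $\cK$ in its interior. This does not affect Eq.~\eqref{eq:iter}, which is all that we use, and makes them globally Lipschitz.

\subsection{Gradients tangent to a stratification}

\begin{lemma}\label{lm:grad}
In the setting of Th.~\ref{th:strat}, let $L,\omega>0$ and $\varphi\in C^1(\bbR^N)$. Assume that $\Lip(\nabla\varphi)\leq L$, that $\nabla\varphi=0$ on $\sS_p^0$, and that $\norm{P_q^\perp\nabla\varphi(q)}\leq\omega$ on $\sS_p$. Then there is $U$ satisfying Eq.~\eqref{eq:whitney}, with $C$ depending only on the family, such that $\nabla(\varphi+U)$ is tangent on $\sS_p$.
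\end{lemma}

\begin{proof}
We drop the index $p$. List the pieces of Th.~\ref{th:strat}-c) by increasing $j$. We correct $\varphi$ on one piece at a time. There is a bounded number of pieces, and a correction satisfying Eq.~\eqref{eq:whitney} multiplies $L$ and $\omega$ by constants. It is therefore enough to describe one step.

Let $A\subset\sS^j\setminus\sS^{j-1}$ be a piece, and let $Y$ be the union of $\sS^0$ and of the previous pieces, so that $\sS^{j-1}\subset Y\subset\sS^j$. Assume that $\nabla\varphi$ is tangent on $Y$. On $\sS^j$, set $\nu(q)=-P_q^\perp\nabla\varphi(q)$. This field vanishes on $Y$.

By b), the restriction of $\nabla\varphi$ to $\sS^{j-1}$ has a $CL$-Lipschitz tangent extension $\xi$ to $\sS^j$. The field $\zeta=\xi-\nabla\varphi$ is $CL$-Lipschitz and vanishes on $\sS^{j-1}$, and $\nu(q)=P_q^\perp\zeta(q)$. Hence
\[
\norm{\nu(q)}\leq\norm{\zeta(q)}\leq CL\dist(q,\sS^{j-1}).
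\]
For $q,q'\in\sS^j\setminus\sS^{j-1}$, item a) now gives
\[
\norm{\nu(q)-\nu(q')}\leq\norm{P_q-P_{q'}}\norm{\zeta(q)}+\norm{\zeta(q)-\zeta(q')}\leq CL\norm{q-q'}.
\]
So $\nu$ is $CL$-Lipschitz on $\sS^j$.

We claim that $|\scalarp{\nu(q)}{q'-q}|\leq CL\norm{q-q'}^2$ on $Y\cup A$. If $q$ or $q'$ is in $Y$, then $\norm{\nu(q)}\leq CL\norm{q-q'}$, which is enough. If both are in $A$, join them by an arc $\alpha$ as in c). Since $P_q\nu(q)=0$ and $\dot\alpha$ is tangent,
\[
|\scalarp{\nu(q)}{q'-q}|=\Big|\int\scalarp{\nu(q)}{(P_{\alpha(t)}-P_q)\dot\alpha(t)}\,dt\Big|\leq\norm{\nu(q)}\frac{C\norm{q-q'}^2}{\dist(q,\sS^{j-1})}\leq CL\norm{q-q'}^2.
\]
By Th.~\ref{th:whitney}, there is $U$ satisfying Eq.~\eqref{eq:whitney} with $\nabla U=\nu$ on $Y\cup A$. Then $\nabla(\varphi+U)$ is tangent on $Y\cup A$.
\end{proof}

\subsection{Test functions}

A \emph{move} is a triple $(x,x',u)$ with $x,x'\in\cX$ and $u\in\partial f(x)+\partial g(x')+\cN_\cX(x')$. Its \emph{size} is $e=(1+\norm u)\norm{x-x'}$. We say that it lies in a set if $x$ and $x'$ do.

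Let $p=(z,\rho,R,a,\kappa)$, with $z\in\bbR^d$, $\rho,R>0$, $a\in\bbR$ and $\kappa\geq0$. Set $B=Q(z,2\rho)^2\times[-R,R]$. In $\bbR^{2d+2}$, with coordinates $(x,x',y,s)$, let $\sS_p$ be the union of:
\begin{itemize}
\item the graphs over $B$ of $s=f(x)+g(x')-a-\kappa y$ and of $s=\dist(x',\cX)$;
\item for each $k\leq d$, the subset of $B\times[-\rho,\rho]$ where $x$ and $x'$ have the same $k$-th coordinate;
\item the isolated point $(0,0,2R,0)$.
\end{itemize}
This is a definable family, which we stratify by Th.~\ref{th:strat}.

\begin{lemma}\label{lm:key}
Let $\nabla\Phi$ be $L$-Lipschitz and tangent on $\sS_p$, and set $V(x,y)=\Phi(x,x,y,0)$. For every move in $Q(z,\rho)$ and every $|y|<R$,
\begin{equation}\label{eq:key}
\big|\scalarp{\nabla_xV(x,y)}{u}-2\kappa\,\partial_yV(x,y)\big|\leq CL(1+\kappa)\big(|F(x)-a-\kappa y|+e\big).
\end{equation}
\end{lemma}

\begin{proof}
Near almost every one of its points, each of the $d+2$ hypersurfaces above is an open part of the top stratum. Hence $\nabla\Phi$ is orthogonal to its normal almost everywhere. Now $\nabla\Phi$ is continuous, and a Clarke subdifferential is the convex hull of the limits of gradients taken outside any null set \cite{clarke}. Over the interior of $B$, the orthogonality therefore extends to all the normals defined by Clarke subgradients.

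Write $u=v+v^g+v^\cX$, and set
\[
q_0=(x,x,y,0),\qquad q_1=(x,x',y,f(x)+g(x')-a-\kappa y),\qquad q_2=(x,x',y,0).
\]
The subdifferential of $f(x)+g(x')$ is $\partial f(x)\times\partial g(x')$, so the first graph gives
\[
\scalarp{\nabla\Phi(q_1)}{(v,v^g,-\kappa,-1)}=0.
\]
At a point of $\cX$, the subdifferential of $\dist(\cdot,\cX)$ is the set of normal vectors of norm at most one. So the second graph gives $\partial_s\Phi(q_0)=\partial_s\Phi(q_2)=0$ and $\scalarp{\nabla_{x'}\Phi(q_2)}{v^\cX}=0$. The hyperplanes give $\nabla_x\Phi(q_0)=\nabla_{x'}\Phi(q_0)=\frac12\nabla_xV(x,y)$.

We add the identities involving $v,v^g$ and $v^\cX$, and replace $q_1$ and $q_2$ by $q_0$. The result follows from $\norm{q_1-q_0}\leq|F(x)-a-\kappa y|+C\norm{x-x'}$, $\norm{q_2-q_0}=\norm{x-x'}$ and $\norm{v^\cX}\leq\norm u+C$.
\end{proof}

We build two kinds of test functions. The first kind detects a displacement, and varies slowly near a given level of $F$.

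\begin{lemma}\label{lm:V}
Let $z\in\bbR^d$, $\rho>0$, $a\in\bbR$, $\kappa\geq0$, and let $\ell(x,y)$ be one of the coordinates of $\pm(x-z,y)$. There is $V:\bbR^{d+1}\to\bbR$ such that $\norm{\nabla V}\leq C\rho$, $\Lip(\nabla V)\leq C$,
\[
V\leq0\ \text{ on }\{\ell\leq\rho/8\},\qquad V\geq\rho^2\ \text{ on }\{\ell\geq\rho/4\},
\]
and Eq.~\eqref{eq:key} holds with $L=C$ for all moves in $Q(z,\rho)$ and all $|y|\leq\rho$.
\end{lemma}

\begin{proof}
Take $R=2\rho$, and view $\ell$ as a function of $(x,x',y,s)$. Since $\sS_p^0$ has a bounded number of points, $[\rho/8,\rho/4]$ contains an interval of length $c\rho$ that does not meet $\ell(\sS_p^0)$. Let $\varphi$ be a function of $\ell$ that rises from $-\rho^2$ to $2\rho^2$ on this interval and is constant on both sides, with $\norm{\nabla\varphi}\leq C\rho$ and $\Lip(\nabla\varphi)\leq C$. Apply Lemma~\ref{lm:grad} with $\omega=C\rho$ and with a constant $L$ so large that $|U|\leq\rho^2$. Then apply Lemma~\ref{lm:key} to $\Phi=\varphi+U$.
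\end{proof}

The second kind acts as a clock. Near a given level, it decreases at about unit speed.

\begin{lemma}\label{lm:W}\leavevmode
\begin{enumerate}[i)]
\item Let $z\in\bbR^d$, $a\in\bbR$ and $0<h\leq\rho$. There are $b\in[a-h/2,a+h/2]$ and $W:\bbR^d\to\bbR$ such that $\norm{\nabla W}\leq C\rho/h$, $\Lip(\nabla W)\leq C/h$ and, for every move in $Q(z,\rho)$,
\begin{equation}\label{eq:clock}
|\scalarp{\nabla W(x)}{u}-1|\leq\frac14+\frac Ch\big(|F(x)-b|+e\big).
\end{equation}
\item There are a nonempty finite set $\Lambda\subset\bbR$ and $\theta\in(0,1/2]$ with the following property. Let $\dist(b,F(\cK))\leq1$ and $t=\dist(b,\Lambda)>0$. There is $W$ such that $|W|\leq Ct^{2\theta-1}$, $\norm{\nabla W}\leq Ct^{\theta-1}$, $\Lip(\nabla W)\leq C/t$, and Eq.~\eqref{eq:clock} holds with $t$ in place of $h$ for every move in $\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<h\leq\rho$, $0<\kappa\leq1$ and $R=h/\kappa$. Call $a+\kappa y$ the \emph{level} of the point $(x,x',y,s)$, and let $\mathbf e$ be the unit vector of the $y$ axis. For $l\in[a-h,a+h]$, set
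\[
\mu_p(l)=\kappa^{-1}\sup\{\norm{P_q^\perp\mathbf e}:q\in\sS_p\text{ has level }l\}.
\]
We first show, by the argument of Kurdyka \cite{kur}, that
\begin{equation}\label{eq:talweg}
\int_{a-h}^{a+h}\mu_p(l)\,dl\leq C\rho,\qquad\text{uniformly in }\kappa.
\end{equation}
Choose, definably in $(p,y)$, a point $q(y)=y\mathbf e+w(y)$, with $w(y)\perp\mathbf e$, that achieves at least half of the supremum. Outside a bounded number of values of $y$, the curve $q$ is $C^1$, stays locally in one stratum and has monotone coordinates. There $\mathbf e+w'(y)$ is tangent, so that $\norm{P_{q(y)}^\perp\mathbf e}\leq\norm{w'(y)}$. As $\kappa R\leq\rho$, each coordinate of $w$ takes its values in at most three intervals of length $C\rho$. Hence $\int\norm{w'}\,dy\leq C\rho$, which gives Eq.~\eqref{eq:talweg}.

Let $\Lambda_p\subset[a-h,a+h]$ be a finite set, definable in $p$, that contains $a\pm h$ and the levels of $\sS_p^0$ lying in this interval, and between whose points $\mu_p$ is monotone. Its cardinality is bounded. Suppose that $[b-r,b+r]\subset[a-h,a+h]\setminus\Lambda_p$, and that $\mu_p\leq\omega$ on $[b-r,b+r]$. Define a function of $y$ by
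\[
\varphi'(y)=\frac1{2\kappa}\max\Big(0,1-\frac{|a+\kappa y-b|}r\Big).
\]
Lemma~\ref{lm:grad} applies with this $\omega$ and $L=1/r$. Put $y_b=(b-a)/\kappa$ and $W(x)=U(x,x,y_b,0)$. For $\Phi=\varphi+U$, we have $\nabla_xV(x,y_b)=\nabla W(x)$ and $|2\kappa\partial_yV(x,y_b)-1|\leq C\kappa\omega$. Lemmas~\ref{lm:grad} and~\ref{lm:key} thus give
\begin{equation}\label{eq:Wgen}
\begin{gathered}
|W|\leq C\omega^2r,\qquad\norm{\nabla W}\leq C\omega,\qquad\Lip(\nabla W)\leq C/r,\\
|\scalarp{\nabla W(x)}u-1|\leq C\kappa\omega+\frac Cr\big(|F(x)-b|+e\big).
\end{gathered}
\end{equation}

i) The set $[a-h/2,a+h/2]\setminus\Lambda_p$ contains an interval $(b-2r,b+2r)$ with $r=ch$. By monotonicity and Eq.~\eqref{eq:talweg}, we can take $\omega=C\rho/h$. The constants do not depend on $\kappa$. We can therefore choose for $\kappa$ a small multiple of $h/\rho$, so that $C\kappa\omega\leq1/4$.

ii) Fix $z,a$ and $h\leq\rho$ such that $\cK\subset Q(z,\rho)$ and $F(\cK)+[-1,1]\subset(a-h,a+h)$. Let $\kappa\to0$. By definability, $\Lambda_p$ converges to a finite set $\Lambda$, and $\mu_p$ converges pointwise to a definable function $\mu$ with values in $[0,\infty]$. By Fatou's lemma, $\mu$ is integrable. After adding finitely many points to $\Lambda$, it is finite and continuous outside $\Lambda$. On each side of a point of $\Lambda$, it vanishes or is equivalent to a multiple of an integrable power. Hence $\mu\leq C\dist(\cdot,\Lambda)^{\theta-1}$ for some $\theta\in(0,1/2]$.

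Given $b$, take $r=t/2$. For small $\kappa$, the interval $[b-r,b+r]$ does not meet $\Lambda_p$, so the maximum of $\mu_p$ on it is attained at an endpoint. For $\kappa$ small enough, we can thus take $\omega=Ct^{\theta-1}$ and have $C\kappa\omega\leq1/4$ in Eq.~\eqref{eq:Wgen}.
\end{proof}

\subsection{Control of the noise}

For an interval $I=[m,n]$, set
\[
T_I=\sum_I\gamma_i,\qquad\Gamma_I=\sum_I\gamma_i\delta_i,\qquad D_I=\max_{i\in I}\norm{x_i-x_m}_\infty.
\]
The test functions will be chosen after looking at the run. In case (S), we therefore take them in a family of polynomial size. A number is \emph{$m$-admissible} if it belongs to $\Lambda$, or if it is a fraction whose numerator and denominator are at most $m^{10}$ in absolute value. It is then admissible for all later indices. Every number in $[-m,m]$ is within $m^{-9}\leq\delta_m^4$ of an $m$-admissible number, and we call this replacement \emph{rounding}. We will only round numbers bounded by a constant. In case (D), all numbers are admissible.

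For each value of the parameters in Lemmas~\ref{lm:V} and~\ref{lm:W}, we fix one function $V$ or $W$. An \emph{$m$-field} is a sequence $(\xi_i)_{i\geq m}$ of one of the two following forms.
\begin{itemize}
\item $\xi_i=\nabla_xV(x_i,2\kappa(\tau_i-\tau_m))$, where $V$ is given by Lemma~\ref{lm:V} with $m$-admissible parameters.
\item $\xi_i=\nabla W(x_i)$, where $W$ is a linear combination, with real coefficients in $[-2,2]$, of at most $d+1$ functions given by Lemma~\ref{lm:W} with $m$-admissible parameters. In case (S), we require $t\geq m^{-2}$ for those of Lemma~\ref{lm:W}-ii).
\end{itemize}

\begin{lemma}\label{lm:noise}
Almost surely on the event that the iterates stay in $\cK$, there is $n_0$, equal to $1$ in case (D), such that the following holds for $m\geq n_0$. The size $e_m$ of the move $(x_m,x_{m+1},u_m)$ satisfies
\begin{equation}\label{eq:onestep}
e_m\leq C\delta_m,\qquad\text{and}\qquad\norm{x_{m+1}-x_m}^2\leq C\gamma_m\delta_m.
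\end{equation}
Moreover, for every $I=[m,n]$ with $\Gamma_I\leq1$ and every $m$-field,
\begin{equation}\label{eq:mart}
\Big|\sum_I\gamma_i\scalarp{\xi_i}{\eta_{i+1}}\Big|\leq C\,\Gamma_I^{1/2}\max_{i\in I}\norm{\xi_i}+\delta_m^2.
\end{equation}
\end{lemma}

\begin{proof}
A vector of $\cN_\cX(x_{m+1})$ has a nonnegative scalar product with $x_{m+1}-x_m$. Eq.~\eqref{eq:iter} thus gives $\norm{x_{m+1}-x_m}\leq\gamma_m(C+\norm{\eta_{m+1}})$, and then $\norm{u_m}\leq C+2\norm{\eta_{m+1}}$. This settles case (D). In case (S), the Borel--Cantelli lemma gives $\norm{\eta_{m+1}}^2\leq C\log m$ for large $m$, whence Eq.~\eqref{eq:onestep}.

For Eq.~\eqref{eq:mart}, we use the method of mixtures \cite{pls}. Fix $m$, and either one function $V$ or at most $d+1$ functions $W$, with $m$-admissible parameters. There are at most $m^C$ choices. Let $A_i$ be the matrix whose rows are their gradients in $x$ at iteration $i$. It is $\cF_i$-measurable, and $\norm{A_i}\leq m^C$. Set
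\[
M_n=\sum_{i=m}^{n-1}\gamma_iA_i\eta_{i+1},\qquad H_n=\sigma^2\sum_{i=m}^{n-1}\gamma_i^2A_iA_i^\top,\qquad\lambda=m^{-10}.
\]
For each vector $w$, $\exp(\scalarp w{M_n}-\frac12w^\top H_nw)$ is a supermartingale started at one. Integrating in $w$ against the centered Gaussian law of covariance $\lambda^{-1}\mathrm{Id}$, we see that the same is true of
\[
\det(\mathrm{Id}+H_n/\lambda)^{-1/2}\exp\Big(\frac12M_n^\top(\lambda\,\mathrm{Id}+H_n)^{-1}M_n\Big).
\]
The probability that it ever exceeds $m^K$ is at most $m^{-K}$. For a large constant $K$, a union bound and the Borel--Cantelli lemma show that, for large $m$, this happens for none of the choices.

We have $\log m\sum_I\gamma_i^2\leq\Gamma_I$. If $\Gamma_I\leq1$, the determinant is thus at most $m^C$, and $M_n^\top(\lambda\,\mathrm{Id}+H_n)^{-1}M_n\leq C\log m$. By the Cauchy--Schwarz inequality, for all $w$ with entries in $[-2,2]$,
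\[
|\scalarp w{M_n}|\leq C\sqrt{\log m}\,\Big(m^{-5}+\max_{i\in I}\norm{A_i^\top w}\Big(\sum_I\gamma_i^2\Big)^{1/2}\Big).
\]
As $\delta_m^2\geq m^{-4}$, Eq.~\eqref{eq:mart} follows.
\end{proof}

From now on, the proofs of Th.~\ref{th:amp} and~\ref{th:speed} are deterministic, and all intervals start after $n_0$. In case (S), we take $n_0$ large enough for all roundings to be possible and to have $\gamma_i\leq\delta_i$ for $i\geq n_0$.

\subsection{Two estimates along the iterates}

\begin{lemma}[Speed limit]\label{lm:speed}
Let $I=[m,n]$, and let $a$ and $\kappa\geq0$ be $m$-admissible, with $\kappa T_I\leq1$. Then
\[
D_I^2+\kappa^2T_I^2\leq C(1+\kappa)^2\sum_I\gamma_i\Big(|F(x_i)-a-2\kappa^2(\tau_i-\tau_m)|+\delta_i\Big)+C\delta_m^2.
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the sum on the right, so that $\Sigma\geq\Gamma_I$. Set $q_i=(x_i,2\kappa(\tau_i-\tau_m))$, and let $D=\max_{i\in I}\norm{q_i-q_m}_\infty$ be attained at $i=k$. We have to bound $D^2$. Since $D\leq C$, we may assume that $\Gamma_I\leq1$, $\delta_m\leq1$ and $D\geq8\delta_m$.

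Choose admissible $\rho\in[2D,3D]$ and $z$ with $\norm{z-x_m}_\infty\leq D/8$. For a suitable $\ell$, we have $\ell(q_m)\leq\rho/8$ and $\ell(q_k)\geq7D/8\geq\rho/4$. Let $V$ be given by Lemma~\ref{lm:V}. By Taylor's formula and Eq.~\eqref{eq:onestep},
\[
V(q_{i+1})-V(q_i)\leq\gamma_i\big(2\kappa\partial_yV(q_i)-\scalarp{\nabla_xV(q_i)}{u_i}\big)+\gamma_i\scalarp{\nabla_xV(q_i)}{\eta_{i+1}}+C(1+\kappa^2)\gamma_i\delta_i.
\]
We sum from $m$ to $k-1$, and use Eq.~\eqref{eq:key} and~\eqref{eq:mart}:
\[
\rho^2\leq V(q_k)-V(q_m)\leq C(1+\kappa)^2\Sigma+C\rho\,\Sigma^{1/2}+\delta_m^2.
\]
Young's inequality ends the proof.
\end{proof}

\begin{lemma}[Exit time]\label{lm:exit}
There is $c_0\in(0,1)$ with the following property. Let $b\in F(\cK)$, $t=\dist(b,\Lambda)$ and $I=[m,n]$. If $\delta_m\leq c_0t$ and $|F(x_i)-b|\leq c_0t$ for all $i\in I$, then $T_I\leq Ct^{2\theta-1}$.
\end{lemma}

\begin{proof}
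Note that $t$ is bounded. Rounding $b$ changes $b$ and $t$ by at most $c_0t$. Let $W$ be given by Lemma~\ref{lm:W}-ii) for the rounded value. For small $c_0$, Eq.~\eqref{eq:clock} and~\eqref{eq:onestep} give
\[
W(x_{i+1})-W(x_i)\leq-\gamma_i/2+\gamma_i\scalarp{\nabla W(x_i)}{\eta_{i+1}}.
\]
Assume first that $\Gamma_I\leq1$. Since $\Gamma_I\leq tT_I$, Eq.~\eqref{eq:mart} yields
\[
T_I/2\leq Ct^{2\theta-1}+Ct^{\theta-1}(tT_I)^{1/2}+t^2.
\]
Hence $T_I\leq C_1t^{2\theta-1}$, with $C_1$ independent of $c_0$. In particular, $\Gamma_I\leq c_0C_1t^{2\theta}<1/2$ if $c_0$ is small.

In general, this applies to every initial part $J$ of $I$ with $\Gamma_J\leq1$. One more iteration adds at most $\delta_m^2<1/2$ to $\Gamma_J$. By induction, $\Gamma_I\leq1$.
\end{proof}

\subsection{Proof of Th.~\ref{th:amp}}

The plan is as follows. Lemma~\ref{lm:speed} forbids the objective to rise at a constant rate, so every large rise contains a much faster one. Each new rate produces a clock whose gradient points in a new direction. This can happen at most $d$ times.

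Fix $m_0\geq n_0$. Let $\delta=C\delta_{m_0}\geq\delta_{m_0}$ be such that $|F(x_{i+1})-F(x_i)|\leq\delta$ for $i\geq m_0$. An interval $I=[m,n]$ with $m\geq m_0$ is a \emph{climb} if $F(x_m)\leq F(x_i)\leq F(x_n)$ on $I$, and its \emph{height} $h_I=F(x_n)-F(x_m)$ is positive. Its \emph{range} is $[F(x_m),F(x_n)]$. We set
\[
r_I=(T_I/h_I)^{1/2}.
\]
We extract climbs in two ways. First, an interval over which $F$ rises by $H>0$ contains a climb of height at least $H$: take $i<j$ in it that maximize $F(x_j)-F(x_i)$. Second, suppose that the range of a climb contains $[b-h,b+h]$. Take its first index with $F\geq b+h$, and the last earlier one with $F\leq b-h$. They bound a subclimb \emph{around $b$}, whose height lies in $[2h,2h+2\delta]$.

It is enough to bound $h_I/\delta$ by a constant. Suppose that this is impossible. Then there is a sequence of runs in $\cK$, possibly with different steps, that satisfy the conclusions of Lemma~\ref{lm:noise} and have climbs with $h_I/\delta\to\infty$. We omit the index of this sequence. The symbol $o(\cdot)$ refers to it, $A\ll B$ means $A=o(B)$, and inequalities hold for large values of this index. A sequence of climbs is \emph{tall} if $h_I\gg\delta$. Heights are bounded, so $\delta\to0$.

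\medskip\noindent\emph{Step 1. First bounds.}
The range of a tall climb of height $H$ contains a level $b$ at distance at least $cH$ from $\Lambda$ and from its endpoints. Take a subclimb $I$ around $b$ with $\delta\ll h_I\ll H$. Lemma~\ref{lm:exit} gives $T_I\leq C/H$. From now on we work inside this climb, so that all tall climbs satisfy
\[
h_IT_I\leq1,\qquad\Gamma_I\leq\delta T_I\leq1.
\]
For a tall climb $I=[m,n]$, apply Lemma~\ref{lm:speed} with $\kappa=0$ and with $a$ a rounding of $F(x_m)$. We get $D_I^2\leq CT_Ih_I+C\delta^2$. Since $F$ is Lipschitz, $\delta\ll h_I\leq CD_I$. Therefore
\begin{equation}\label{eq:climb}
D_I\leq Cr_Ih_I,\qquad r_I\geq c.
\end{equation}

\medskip\noindent\emph{Step 2. Every tall climb $I$ contains a tall climb $J$ with $r_J\ll r_I$.}
Write $I=[m,n]$, $h=h_I$, $T=T_I$, and set
\[
\phi_i=F(x_i)-F(x_m)-\frac hT(\tau_i-\tau_m),\qquad\text{so that }\phi_m=\phi_n=0.
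\]
Apply Lemma~\ref{lm:speed} with roundings of $a=F(x_m)$ and $\kappa=(h/2T)^{1/2}$. By Step 1, $ch\leq\kappa\leq C$ and $\kappa T\leq1/\sqrt2$. The rounding multiplies $\kappa$ by $1+o(1)$ and, as $T\leq1/\delta$, it changes $a+2\kappa^2(\tau_i-\tau_m)$ by at most $C\delta$. We obtain
\[
hT\leq CT\big(\max_I|\phi_i|+\delta\big)+C\delta^2.
\]
Since $T\geq ch\gg\delta$, there is $k\in I$ with $|\phi_k|\geq\varepsilon h$, where $\varepsilon\in(0,1)$ is a constant. So $\phi$ increases by at least $\varepsilon h$ over one of the intervals $[m,k]$ and $[k,n]$. If $T'\leq T$ is the duration of this interval, then $F$ rises over it by at least
\[
hT'/T+\varepsilon h\geq(1+\varepsilon)hT'/T.
\]
Hence $I$ contains a climb $I'$ with $h_{I'}\geq\varepsilon h$ and $r_{I'}^2\leq r_I^2/(1+\varepsilon)$.

This argument, like Eq.~\eqref{eq:climb}, only needs $h/\delta$ to exceed a fixed constant. We repeat it $j$ times, where $j\to\infty$ so slowly that $\varepsilon^jh\gg\delta$. This gives $J$.

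\medskip\noindent\emph{Step 3. Independent clocks.}
We show by induction on $k\leq d$ that there are a tall climb $I$ and functions $W_1,\dots,W_k$ such that, uniformly in $i\in I$:
\begin{enumerate}[(1)]
\item $|\scalarp{\nabla W_j(x_i)}{u_i}|\leq2$, if $i$ is not the last index of $I$;
\item $\Lip(\nabla W_j)\ll1/h_I$;
\item $\norm{\nabla W_j(x_i)}\gg r_I$, and the Gram matrix of the vectors $\nabla W_j(x_i)/\norm{\nabla W_j(x_i)}$ is $\mathrm{Id}+o(1)$.
\end{enumerate}
Moreover, $W_j$ will be a function of Lemma~\ref{lm:W}-i) with admissible parameters, plus a combination of $W_1,\dots,W_{j-1}$ with coefficients $o(1)$. Eq.~\eqref{eq:mart} thus applies to functions of this form for $j\leq d+1$.

For $k=0$ there is nothing to prove. Assume the claim for some $k\leq d$, with $I=[m,n]$. By Eq.~\eqref{eq:climb}, we can apply Lemma~\ref{lm:W}-i) with roundings of $z=x_m$, of the midpoint $a$ of the range of $I$, of $h=h_I/4$ and of $\rho=Cr_Ih_I$, in such a way that $Q(z,\rho)$ contains the iterates of $I$. We get a level $b$ and a function $W$ with
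\[
\norm{\nabla W}\leq Cr_I,\qquad\Lip(\nabla W)\leq C/h_I.
\]
Let $J$ be a subclimb of $I$ around $b$ with $\delta\ll h_J\ll h_I$, and let $\bar x$ be its first iterate. Define
\[
W_{k+1}=W-\sum_{j\leq k}\alpha_jW_j,\qquad G=\norm{\nabla W_{k+1}(\bar x)},
\]
where the $\alpha_j$ make $\nabla W_{k+1}(\bar x)$ orthogonal to all the $\nabla W_j(\bar x)$, $j\leq k$. Then $G\leq Cr_I$, and (3) gives $\alpha_j=o(1)$. By (1), (2) and Eq.~\eqref{eq:clock}, for the moves of $J$,
\[
|\scalarp{\nabla W_{k+1}(x_i)}{u_i}-1|\leq\frac14+o(1),\qquad\Lip(\nabla W_{k+1})\leq\frac C{h_I}\ll\frac1{h_J}.
\]
Since $D_J\leq Cr_Jh_J$, the gradient of $W_{k+1}$ varies by $o(r_J)$ on $Q(\bar x,D_J)$.

We now sum Taylor's formula for $W_{k+1}$ over $J$. The second order terms add up to at most $C\delta T_J/h_I=o(T_J)$. With Eq.~\eqref{eq:mart}, we obtain
\[
T_J/2\leq C\big(G+o(r_J)\big)\big(D_J+(\delta T_J)^{1/2}\big)+\delta^2\leq C\big(G+o(r_J)\big)r_Jh_J+\delta^2.
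\]
But $T_J=r_J^2h_J\gg\delta^2$. Therefore
\begin{equation}\label{eq:G}
c\leq r_J\leq CG.
\end{equation}

If $k<d$, use Step 2 to choose a tall climb $I'\subset J$ with $r_{I'}\ll r_J$. Then $r_{I'}\ll G\leq Cr_I$, and $\nabla W_{k+1}$ varies by $o(G)$ on $J$. For $j\leq k$, (2) and Eq.~\eqref{eq:climb} show that $\nabla W_j$ varies by $o(r_I)$ on $I$, which is negligible compared with its norm. Hence (1)--(3) hold for $I'$ and $W_1,\dots,W_{k+1}$. This completes the induction.

If $k=d$, the vectors $\nabla W_1(\bar x),\dots,\nabla W_d(\bar x)$ form a basis of $\bbR^d$, so that $G=0$. This contradicts Eq.~\eqref{eq:G} and proves the theorem.

\subsection{Proof of Th.~\ref{th:speed} and Cor.~\ref{cor}}

By Th.~\ref{th:amp}, $\limsup F(x_n)\leq\liminf F(x_n)$, so the limit $F^*$ exists. Since $\sum\gamma_n=\infty$, Lemma~\ref{lm:exit} shows that $F^*\in\Lambda$. Put $\phi_i=F(x_i)-F^*$. For large $m$ and all $i\geq m$, we have $\dist(F(x_i),\Lambda)=|\phi_i|$ and, by Th.~\ref{th:amp},
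\begin{equation}\label{eq:twosided}
-C\delta_i\leq\phi_i\leq|\phi_m|+C\delta_m.
\end{equation}
Let $K$ be a large constant, and call an index $i\in[m,n-1]$ \emph{high} if $\phi_i>K\delta_i$. The other indices satisfy $|\phi_i|\leq K\delta_i$.

Put $\lambda=1+c_0/2$. For $k\in\mathbb Z$, let $E_k$ be the set of high indices with $\lambda^{k}\leq\phi_i<\lambda^{k+1}$. If it is nonempty, let $i_1$ and $i_2$ be its first and last elements, and let $t=\phi_{i_1}$. Then $\delta_{i_1}\leq t/K$. For $i\in[i_1,i_2+1]$, Th.~\ref{th:amp} and Eq.~\eqref{eq:onestep} give
\[
\phi_{i_2}-Ct/K\leq\phi_i\leq t+Ct/K.
\]
If $K$ is large enough, Lemma~\ref{lm:exit} applies to this interval with $b=F(x_{i_1})$. Hence $\sum_{i\in E_k}\gamma_i\phi_i\leq C\lambda^{2\theta k}$. Summing over the values of $k$ allowed by Eq.~\eqref{eq:twosided}, we get
\[
\sum_{i=m}^{n-1}\gamma_i|\phi_i|\leq K\sum_{i=m}^{n-1}\gamma_i\delta_i+C(|\phi_m|+\delta_m)^{2\theta}.
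\]
The number $F^*\in\Lambda$ is admissible. Lemma~\ref{lm:speed} with $a=F^*$ and $\kappa=0$ now gives Eq.~\eqref{eq:speed}.

The last term of Eq.~\eqref{eq:speed} tends to zero as $m\to\infty$, and Cor.~\ref{cor}-i) follows. If $\sum\gamma_n\delta_n<\infty$, then $(x_n)$ is a Cauchy sequence. In this case $\sum\gamma_n^2<\infty$, so its limit is in $\cZ$ by \cite[Prop.~5]{sch}. For iii), take $m=\lfloor n/2\rfloor$. By Eq.~\eqref{eq:speed}, some $i\in[m,n-1]$ satisfies
\[
|\phi_i|\leq C\delta_m+C/(\tau_n-\tau_m)=O(\delta_n).
\]
Th.~\ref{th:amp} then gives $-C\delta_n\leq\phi_n\leq\phi_i+C\delta_i=O(\delta_n)$.

\subsection{Proof of Prop.~\ref{pr:det}}

Let $f(y,w_1,w_2)=(2+y)|w_1|+(2-y)|w_2|$. Stay at the origin until $\gamma_n<1$. Suppose that $x_n=(y,0,0)$ with $|y|<2$. As $\gamma_{n+1}\leq\gamma_n$, we can choose
\[
v_n=\Big(0,-\frac{\gamma_{n+1}}{\gamma_n}(2+y),0\Big),\qquad v_{n+1}=\big(\gamma_{n+1}(2+y),\,2+y,\,0\big).
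\]
This gives $x_{n+1}=(y,\gamma_{n+1}(2+y),0)$ and $x_{n+2}=(y-\gamma_{n+1}^2(2+y),0,0)$. Using $w_2$ instead of $w_1$, two iterations increase $y$ by $\gamma_{n+1}^2(2-y)$. In both cases $y$ stays in $(-2,2)$.

Use the first rule until $y\leq-1$, then the second until $y\geq1$, and so on. Each pair of iterations moves $y$ by an amount between $\gamma_{n+1}^2$ and $4\gamma_{n+1}^2$. The steps are nonincreasing and $\sum\gamma_n^2=\infty$. So each crossing ends, and $\sum\gamma_i^2\leq4+o(1)$ over it. The first iteration of a pair raises $f$ by at least $\gamma_{n+1}$. Finally, $\gamma_{n+1}\geq\gamma_n/2$ for infinitely many pairs, since otherwise the steps would be summable. The run is extremal.

\subsection{Proof of Prop.~\ref{pr:sto}}

Let $\Psi(y,\cdot)$ be the continuous function equal to $2+y$ on $[0,1]$, to $-2$ on $[2,3]$ and to $2-y$ on $[4,5]$, affine between these three \emph{plateaus}, with slope $-1$ on $(-\infty,0]$ and slope $1$ on $[5,\infty)$. Define
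\[
f(y,z,w)=z^2\,\Psi(y,w/z^2)\quad\text{if }z\neq0,\qquad f(y,0,w)=|w|.
\]
This function is continuous and semialgebraic. With $s=w/z^2$, its gradient is almost everywhere $(z^2\partial_y\Psi,\,2z(\Psi-s\partial_s\Psi),\,\partial_s\Psi)$. So $f$ is locally Lipschitz. On $\cX$, the three components of a subgradient are bounded by $Cz^2$, $C|z|$ and $5$.

Let $\varepsilon=10^{-2}$ and $T_0=10^{-3}$. We start at a large index $n_1$, with $y=w=0$ and $z^2=\varepsilon\delta_{n_1}$. Note that $\delta_n\sim\gamma_n\log n$. We keep a goal for $y$, which is $1/2$ or $-1/2$, and reverse it once it has been passed. The run is divided into phases. A phase starting at index $n$ has a target plateau. If $z_n^2\leq\varepsilon\delta_n$, it is $[2,3]$. Otherwise it is $[0,1]$ if $y$ has to decrease, and $[4,5]$ if $y$ has to increase. The phase has two parts.
\begin{itemize}
\item \emph{Approach.} Until $s_i=w_i/z_i^2$ is in the middle third of the target, take $\eta_{i+1}=(0,0,\pm7)$ with an independent fair sign if $s_i\in[0,5]$, and $\eta_{i+1}=0$ otherwise. If this lasts more than $n^{1/4}$ iterations, declare a failure and turn the noise off forever.
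\item \emph{Rest.} Take $\eta_{i+1}=0$ until $\tau$ has increased by $T_0$.
\end{itemize}
We show by induction that, as long as there is no failure, each phase starts with
\begin{equation}\label{eq:inv}
|\log(z_n^2/\varepsilon\delta_n)|\leq13T_0.
\end{equation}
The estimates below also show that the projection on $\cX$ is then inactive.

A phase has $o(n)$ iterations, so $\gamma_i\sim\gamma_n$ and $\delta_i\sim\delta_n$ during it. The approach takes a time at most $n^{1/4}\gamma_n=o(1)$. It thus multiplies $z^2$ by $1+o(1)$ and changes $y$ by $o(\delta_n)$. Let $\lambda_i=\gamma_i/z_i^2$, which is within a factor $2$ of $1/(\varepsilon\log n)$. A noisy iteration moves $s$ in the direction of the noise, by an amount between $\lambda_i$ and $13\lambda_i$. After leaving $[0,5]$, $s$ comes back in a bounded number of iterations. So, from any position, a suitable sequence of signs ends the approach within $k=\lceil12\varepsilon\log n\rceil$ iterations. Its probability is at least $2^{-k}\geq n^{-1/8}$. The conditional probability of a failure is therefore at most
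\[
(1-n^{-1/8})^{\lfloor n^{1/4}/k\rfloor}\leq n^{-2}.
\]
If $n_1$ is large, then with probability at least $1/2$ no failure ever occurs.

Inside a plateau and without noise, the iteration is
\[
y_{i+1}=y_i-\gamma_iz_i^2\,\partial_y\Psi,\qquad z_{i+1}=(1-2\gamma_i\Psi)z_i,\qquad w_{i+1}=w_i.
\]
On $[2,3]$, a rest leaves $y$ unchanged and increases $\log z^2$ by $8T_0+o(1)$. On the other two plateaus, it decreases $\log z^2$ by an amount between $4T_0$ and $12T_0$, and moves $y$ toward its goal by an amount of order $\delta_n$. In all cases $s$ changes by less than $1/3$, so it stays inside the plateau. This proves Eq.~\eqref{eq:inv}. It also shows that among three consecutive phases, at least one uses an outer plateau.

Thus three phases advance $y$ by at least $c\delta_n$, while they add at most $C\delta_n$ to $\sum\gamma_i\delta_i$. For $\beta\leq1$, this series diverges. The run therefore travels infinitely often between the accumulation points $(\pm1/2,0,0)$, and $\sum\gamma_i\delta_i\leq C$ over each trip. Finally, by Eq.~\eqref{eq:inv} the plateau $[2,3]$ is used infinitely often. Each time, $f$ later rises from a value below $-\varepsilon\delta_n$ to a positive value. The run is extremal.

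\end{document}
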